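\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathbb Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\LL}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\im}{\operatorname{Im}}

\title{Optimal Liquidation under Default Risk:\\ the Selling Boundary across the Credit Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the sale of a large position under multiplicative price impact, when the default rate is a bounded nonincreasing function of a Brownian credit index and the cost of default is bilinear. For a rate that switches on below a level $b$, Hern\'andez-Hern\'andez, Moreno-Franco and P\'erez proposed a value function that jumps at $b$. We show that it is not the value of the problem, and we solve the problem. If the correlation $\rho$ between price and index satisfies $|\rho|<1$, the value is the unique $C^1$ strong solution of linear growth of the HJB equation. The optimal strategy is unique, and its selling boundary is continuous and determined by an integral equation. For the switching rate and $-1<\rho<\sqrt3/2$, the boundary crosses $b$ with an exact $(w-b)\log(1/|w-b|)$ law in the index $w$. The constant $\sqrt3/2$ is sharp: if $\sqrt3/2\le\rho<1$, the log-price has nonnegative drift and the position is large, then the boundary is pinned at an explicit price, with linear behaviour on one side and square-root behaviour on the other.
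\end{abstract}

\section{Introduction}

An investor who sells a large position quickly depresses the price, and one who sells slowly stays exposed to the market. This trade-off has been studied since Bertsimas and Lo \cite{BL} and Almgren and Chriss \cite{AC}. With multiplicative impact it becomes a singular control problem, which Guo and Zervos \cite{GZ} solved explicitly. Dammann and Ferrari \cite{DF} added a stochastic factor, the belief about an unknown drift, and described the selling boundary by an integral equation.

Hern\'andez-Hern\'andez, Moreno-Franco and P\'erez \cite{HMP} introduced default into the model of \cite{GZ}. As in Ettinger et al.\ \cite{EEH}, the firm fails at rate $\lambda$ while a Brownian credit index $w$ is below a level $b$. Theorem 3.1 of \cite{HMP} treats the HJB equation separately on $\{w\ge b\}$ and $\{w<b\}$, by two functions that do not depend on $w$, and Theorem 3.3 there identifies the resulting discontinuous function with the value. Each of the two pieces, however, describes an investor who expects the current default rate to last forever. We prove that the identification fails on both sides of $b$ (Corollary \ref{cor}), and that the two selling thresholds of \cite{HMP} are the limits of the optimal one as $w\to\pm\infty$.

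Here we solve the HJB equation on the whole state space, the interface $w=b$ included. We keep the bilinear default cost of \cite{HMP} and allow any right-continuous rate that decreases from $\lambda$ to $0$. For correlation $|\rho|<1$ we prove existence, regularity and uniqueness of the solution, and characterize the selling boundary $G$ (Theorem \ref{thm:HJB}). For every $\rho$ we find the optimal strategy and show that it is unique (Theorem \ref{thm:ver}). We then return to the step rate and determine how $G$ passes through $w=b$ (Theorem \ref{thm:cross}). For $-1<\rho<\sqrt3/2$ its slope is infinite there, with a logarithmic law whose constants we identify. For $\sqrt3/2\le\rho<1$, nonnegative log-price drift and large positions, the law is different, and the selling price at $w=b$ equals a constant that involves neither the default rate nor the default cost.

The first two theorems build on known methods. The decomposition of a finite-fuel problem into stopping problems goes back to El Karoui and Karatzas \cite{EK}; see also Guo and Tomecek \cite{GTo} and \cite{DF}. We adapt a test-function argument of De Angelis \cite{DA} for continuity of the boundary, and the argument of Peskir \cite{P} for uniqueness in the integral equation. In contrast with \cite{DF}, our coefficients may be discontinuous and our boundary depends on the inventory. We know of no earlier version of the third theorem. Rodosthenous and Zhang \cite{RZ} and Detemple et al.\ \cite{DLM} study stopping problems discounted by an occupation time of the price itself, with no second factor. Our proof uses conformal mapping in the manner of Lewy and Stampacchia \cite{LS}. A model map of type $\zeta\log\zeta$ also occurs in Kim et al.\ \cite{KJO}, where the Heston exercise boundary meets zero variance. The pinning is reminiscent of persistent corners in Hele-Shaw flow \cite{KLV} and of corners caused by a degenerate force in the obstacle problem \cite{Liu}.

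Section \ref{sec:model} describes the model. Section \ref{sec:control} formulates the control problem, states the results and proves optimality. Section \ref{sec:num} gives an example. The proofs of Theorems \ref{thm:HJB} and \ref{thm:cross} are in the two appendices.

\section{Market impact model}\label{sec:model}

Let $(W^1,W^2)$ be a planar Brownian motion started at $(w,0)$, with augmented filtration $\mathbb F$. The process $W^1$ is the credit index. For $\rho\in[-1,1]$ put $B=\rho(W^1-w)+\sqrt{1-\rho^2}\,W^2$. The constants $\lambda,\gamma,\delta,\sigma,K,C$ are positive, $b$ and $\mu$ are real, and throughout
\[
\delta>\mu .
\]

\noindent{\bf Default time.} Let $\psi:\R\to[0,1]$ be nonincreasing and right continuous, with $\psi(-\infty)=1$ and $\psi(+\infty)=0$. Set $\Lambda(w)=\lambda\psi(w-b)$. Given an independent standard exponential variable $\mathbf e$, default occurs at
\[
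\tau=\inf\Big\{t>0:\int_0^t\Lambda(W^1_s)\dd s>\mathbf e\Big\}.
\]
We call $\psi=\one_{(-\infty,0)}$ the \emph{step case}. It is the case treated in \cite{HMP}.

\medskip
\noindent{\bf Investor's position.} The investor starts with $y\ge0$ shares. The set $\mathcal A(y)$ of strategies consists of the $\mathbb F$-adapted, nondecreasing, left-continuous processes $\xi$ with $\xi_0=0$ and $\xi\le y$. A strategy is followed until default, and the position is $Y=y-\xi$. Observing $\tau$ gives no further freedom, because a predictable process in the enlarged filtration agrees up to $\tau$ with an $\mathbb F$-predictable one.

\medskip
\noindent{\bf Stock price process.} The unaffected price solves $\mathrm dX^0_t=X^0_t(\mu\dd t+\sigma\dd B_t)$ with $X^0_0=x>0$. Before default the price is $\tilde X_t=X^0_te^{-\gamma\xi_t}$, and sales bring in
\[
\tilde X_t\circ\mathrm d\xi_t=\tilde X_t\dd\xi^{\rm c}_t+\tilde X_t\int_0^{\xi_{t+}-\xi_t}e^{-\gamma a}\dd a ,
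\]
where $\xi^{\rm c}$ is the continuous part of $\xi$. After default the shares are worthless.

\section{Stochastic control problem}\label{sec:control}

Each share sold costs $C$, default costs $K\tilde X_\tau Y_\tau$, and cash is discounted at rate $\delta$. Put $h_t=\int_0^t(\delta+\Lambda(W^1_s))\dd s$. After integrating out $\mathbf e$, the expected gain is, as in \cite[(3.3)]{HMP},
\begin{equation}\label{J}
J_{x,y,w}(\xi)=\E\int_{[0,\infty)}e^{-h_t}\Big[\tilde X_t\circ\mathrm d\xi_t-C\dd\xi_t-\Lambda(W^1_t)K\tilde X_tY_t\dd t\Big].
\end{equation}
The value function is $V(x,y,w)=\sup_{\xi\in\mathcal A(y)}J_{x,y,w}(\xi)$. With
\[
\LL_\Lambda=\tfrac12\sigma^2x^2\partial_{xx}+\rho\sigma x\partial_{xw}+\tfrac12\partial_{ww}+\mu x\partial_x-\delta-\Lambda(w),
\]
the HJB equation is
\begin{equation}\label{HJB}
\max\big\{\LL_\Lambda v-\Lambda(w)Kxy,\ -\gamma xv_x-v_y+x-C\big\}=0,\qquad v(x,0,w)=v(0+,y,w)=0 .
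\end{equation}
A \emph{strong solution} is a function $v\in C^1((0,\infty)\times[0,\infty)\times\R)$ with these boundary values such that, for every $y>0$, $v(\cdot,y,\cdot)\in W^{2,2}_{\rm loc}$ and the equation holds for a.e.\ $(x,w)$. It has \emph{linear growth} if $|v|/(1+x)$ is bounded whenever $y$ stays bounded.

\subsection{Solution to the HJB equation}

Let $k(y)=K(1+\gamma y)$. The cost per unit time of postponing the sale of the marginal share is
\[
f(x,y,w)=(\delta-\mu)x-\delta C+\Lambda(w)\big[(1+k(y))x-C\big].
\]
For $\mathbb F$-stopping times $\theta$ with values in $[0,\infty]$, define
\begin{equation}\label{u}
I(x,y,w;\theta)=-\E\int_0^\theta e^{-h_t}f(X^0_t,y,W^1_t)\dd t,\qquad u(x,y,w)=\sup_\theta I(x,y,w;\theta).
\end{equation}
The selling boundary and the candidate solution are
\begin{align}
G(y,w)&=\inf\{x>0:u(x,y,w)=0\},\notag\\
v(x,y,w)&=\frac x\gamma(1-e^{-\gamma y})-Cy+\int_0^yu(xe^{-\gamma a},y-a,w)\dd a.\label{v}
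\end{align}

We also need the problems with constant rate $0$ and constant rate $\lambda$. Let $n_0>1$ and $n_1>1$ be the positive solutions of $\frac12\sigma^2n(n-1)+\mu n=\delta$ and $\frac12\sigma^2n(n-1)+\mu n=\delta+\lambda$. The thresholds of \cite{HMP} are
\[
F_0=\frac{n_0C}{n_0-1},\qquad G_\lambda(y)=\frac{n_1C}{(n_1-1)\big[1+\frac{\lambda k(y)}{\delta+\lambda-\mu}\big]} .
\]
For a constant rate, \eqref{u} is a perpetual American call plus an affine function of $x$. By McKean's formula \cite{McK}, its values for $\Lambda\equiv0$ and $\Lambda\equiv\lambda$ are
\begin{equation}\label{frozen}
u^{(0)}=U_{n_0}\Big(\frac{x}{F_0}\Big),\qquad u^{(\lambda)}=U_{n_1}\Big(\frac{x}{G_\lambda(y)}\Big),\qquad U_n(p)=C\Big[1-\frac{np-p^n}{n-1}\Big]\one_{\{p<1\}}.
\end{equation}
Let $V^{(0)}(x,y)$ and $V^{(\lambda)}(x,y)$ be given by \eqref{v} with $u^{(0)}$ and $u^{(\lambda)}$ in place of $u$.

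The first result is proved in Appendix \ref{appA}.

\begin{theorem}\label{thm:HJB}
Let $|\rho|<1$.
\begin{enumerate}
\item[(a)] The function $v$ is the unique strong solution of linear growth of \eqref{HJB}. The derivatives $v_{xx}$ and $v_{xw}$ are continuous, and $v_{ww}$ is locally bounded and is continuous wherever $\Lambda$ is.
\item[(b)] The function $G$ is continuous, nonincreasing in $y$ and strictly increasing in $w$, with
\[
G(y,-\infty)=G_\lambda(y),\qquad G(y,+\infty)=F_0 .
\]
\item[(c)] Fix $y\ge0$. For a bounded continuous $\hat G:\R\to(0,\infty)$ put
\[
\hat u(x,w)=-\E\int_0^\infty e^{-h_t}f(X^0_t,y,W^1_t)\one_{\{X^0_t<\hat G(W^1_t)\}}\dd t .
\]
Then $\hat G=G(y,\cdot)$ is the only such function for which
\begin{equation}\label{IE}
\hat u(\hat G(w),w)=0\quad\text{and}\quad f(\hat G(w),y,w)\ge0\qquad\text{for all }w\in\R ,
\end{equation}
and for this choice $\hat u=u(\cdot,y,\cdot)$.
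\end{enumerate}
\end{theorem}

In the step case $v$ is therefore $C^{2,1,2}$ off $\{w=b\}$, which is the regularity sought in \cite{HMP}, and in addition it is $C^1$ across $\{w=b\}$.

The set $\{a\in[0,y]:xe^{-\gamma a}\ge G(y-a,w)\}$ is empty or an interval starting at $0$, because $G$ is nonincreasing in $y$. We denote its length by $\Y(x,y,w)$.

\begin{theorem}\label{thm:ver}
Let $\rho\in[-1,1]$. Then $V=v$, and
\[
\xi^*_0=0,\qquad \xi^*_t=\sup_{0\le s<t}\Y(X^0_s,y,W^1_s),\quad t>0,
\]
is the only optimal strategy, up to indistinguishability. If $|\rho|<1$, then $\xi^*$ has no jumps after time $0$.
\end{theorem}

Thus the investor waits if $x<G(y,w)$, sells everything at once if $x\ge e^{\gamma y}G(0,w)$, and otherwise sells just enough to reach the boundary.

\begin{proof}
Except for the last assertion, we use only Step (i) of Appendix \ref{appA}, which holds for all $\rho$. Discounted terms are read as $0$ at time $\infty$.

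(i) Let $\xi\in\mathcal A(y)$. For $a\in[0,y)$, the stopping time $\theta_a=\inf\{t:\xi_t>a\}$ is the time at which share $a$ is sold, and $\{\theta_a<t\}=\{\xi_t>a\}$. A change of variables gives
\[
\int_{[0,\infty)}e^{-h_t}\big[\tilde X_t\circ\mathrm d\xi_t-C\dd\xi_t\big]=\int_0^ye^{-h_{\theta_a}}\big(e^{-\gamma a}X^0_{\theta_a}-C\big)\dd a .
\]
Since $k(y-a)e^{-\gamma a}=-\partial_a[K(y-a)e^{-\gamma a}]$, we also have
\[
K\tilde X_tY_t=\int_0^y\one_{\{t\le\theta_a\}}k(y-a)e^{-\gamma a}X^0_t\dd a .
\]
By It\^o's formula and $\delta>\mu$, every stopping time $\theta$ satisfies
\begin{equation}\label{dynkin}
\E\big[e^{-h_\theta}X^0_\theta\big]=x-\E\int_0^\theta e^{-h_t}\big(\delta-\mu+\Lambda(W^1_t)\big)X^0_t\dd t ,
\end{equation}
and $e^{-h_\theta}=1-\int_0^\theta e^{-h_t}(\delta+\Lambda(W^1_t))\dd t$. Inserting these identities into \eqref{J} and using Fubini's theorem, we get
\begin{equation}\label{layers}
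J_{x,y,w}(\xi)=\frac x\gamma(1-e^{-\gamma y})-Cy+\int_0^yI_a(\theta_a)\dd a,\qquad I_a(\theta):=I(xe^{-\gamma a},y-a,w;\theta).
\end{equation}
Hence $J_{x,y,w}(\xi)\le v(x,y,w)$, with equality if and only if $\theta_a$ maximizes $I_a$ for a.e.\ $a$.

(ii) The time $\theta^*_a=\inf\{t\ge0:e^{-\gamma a}X^0_t\ge G(y-a,W^1_t)\}$ maximizes $I_a$ and is nondecreasing in $a$. The set $\{a:\theta^*_a<t\}$ is the union over $s<t$ of the nested intervals that define $\Y(X^0_s,y,W^1_s)$. Thus $\xi^*_t=\int_0^y\one_{\{\theta^*_a<t\}}\dd a$, and $\xi^*\in\mathcal A(y)$. Its selling times are $\theta^*_{a+}$, and along each path they equal $\theta^*_a$ for all but countably many $a$. So $\xi^*$ attains $v$.

(iii) Let $a<a'$, and let $\theta$ and $\theta'$ maximize $I_a$ and $I_{a'}$. The quantity $f_a(t)=f(e^{-\gamma a}X^0_t,y-a,W^1_t)$ is strictly decreasing in $a$, and
\[
0\le I_a(\theta)-I_a(\theta\wedge\theta')+I_{a'}(\theta')-I_{a'}(\theta\vee\theta')=\E\int_{\theta\wedge\theta'}^{\theta}e^{-h_t}\big[f_{a'}(t)-f_a(t)\big]\dd t .
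\]
Therefore $\theta\le\theta'$ a.s. If $\xi$ is optimal, it follows that $\theta^*_{a-}\le\theta_a\le\theta^*_{a+}$ a.s.\ for a.e.\ $a$. So almost surely $\theta_a=\theta^*_a$ for a.e.\ $a$, that is, $\xi=\xi^*$. Finally, if $|\rho|<1$ then $\Y$ is continuous (Step (v) of Appendix \ref{appA}), and so is $\xi^*$ on $(0,\infty)$.
\end{proof}

\begin{corollary}\label{cor}
Consider the step case with $|\rho|<1$ and $y>0$. For all $x>0$,
\begin{align*}
0\le V^{(0)}(x,y)-V(x,y,w)&\le Cy\,e^{-\sqrt{2\delta}\,(w-b)}&&\text{if }w\ge b,\\
0\le V(x,y,w)-V^{(\lambda)}(x,y)&\le Cy\,e^{-\sqrt{2(\delta+\lambda)}\,(b-w)}&&\text{if }w\le b .
\end{align*}
If $x<G_\lambda(y)$, then $V^{(\lambda)}(x,y)<V(x,y,w)<V^{(0)}(x,y)$ for every $w\in\R$.
\end{corollary}

\begin{proof}
Let $T$ be the time at which $W^1$ hits $b$. Up to $T$, problem \eqref{u} coincides with the relevant constant-rate problem. Since $-f\le(\delta+\Lambda)C$, replacing $\theta$ by $\theta\wedge T$ loses at most $C\,\E e^{-h_T}$ in either problem. The Laplace transform of $T$ and \eqref{v} give the upper bounds. The other inequalities follow from \eqref{v} and Lemmas \ref{lem:comp} and \ref{lem:strict}, because $x<G_\lambda(y)$ implies $xe^{-\gamma a}<G_\lambda(y-a)$ for $a\in[0,y]$.
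\end{proof}

\begin{remark}
Integrating \eqref{frozen} shows that, for $x\le G_\lambda(y)$, the functions $V^{(0)}$ and $V^{(\lambda)}$ are the functions $v^{(0)}$ and $v^{(\lambda)}$ of \cite[Theorem 3.1]{HMP}. So for $x<G_\lambda(y)$ the function $v^{(0)}\one_{\{w\ge b\}}+v^{(\lambda)}\one_{\{w<b\}}$ is strictly larger than $V$ if $w\ge b$, and strictly smaller if $w<b$. The proof of \cite[Theorem 3.3]{HMP} applies It\^o's formula across the jump at $b$, on the ground that $W^1$ spends no time there. The example $\one_{\{w\ge b\}}$ shows that this is not sufficient. The discrepancy does not come from allowing a block sale at time $0$: replacing $\theta_a$ by $\theta_a\vee\varepsilon$ in \eqref{layers} and letting $\varepsilon\downarrow0$ shows that forbidding it leaves $V$ unchanged.
\end{remark}

\subsection{The selling boundary at the credit threshold}

In the step case put
\[
x_*=\frac{\delta C}{\delta-\mu},\qquad f_+=(\delta-\mu)\big(G(y,b)-x_*\big),\qquad f_-=f_++\lambda\big[(1+k(y))G(y,b)-C\big].
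\]
Here $x_*$ is the price at which the cost of waiting vanishes when $w\ge b$. The numbers $f_\pm=f(G(y,b),y,b\pm)$ are the costs of waiting on the two sides of the crossing point. The next result is proved in Appendix \ref{appB}.

\begin{theorem}\label{thm:cross}
Consider the step case with $|\rho|<1$ and $y\ge0$. Then $G(y,b)\ge x_*$ and $f_->f_+\ge0$.
\begin{enumerate}
\item[(a)] If $G(y,b)>x_*$, then as $w\to b\pm$,
\begin{equation}\label{loglaw}
\log\frac{G(y,w)}{G(y,b)}=\frac{\sigma\sqrt{1-\rho^2}}{\pi}\,\frac{f_--f_+}{f_\mp}\,(w-b)\log\frac1{|w-b|}+O(|w-b|).
\end{equation}
\item[(b)] If $\rho<\sqrt3/2$, then $G(y,b)>x_*$, so \eqref{loglaw} holds for every $y$.
\item[(c)] If $\rho\ge\sqrt3/2$ and $\mu\ge\sigma^2/2$, there is $y_*<\infty$ such that $G(y,b)=x_*$ for all $y\ge y_*$. For these $y$, with $m=\frac\sigma3\big(2\rho-\sqrt{4\rho^2-3}\big)$,
\begin{equation}\label{pinlaw}
\log\frac{G(y,w)}{x_*}\sim
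\begin{cases}
m\,(w-b)&\text{as }w\downarrow b,\\[4pt]
-2\sqrt{\dfrac{(\rho\sigma-m)f_-}{\delta C}\,(b-w)}&\text{as }w\uparrow b .
\end{cases}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
For $\mu\ge\sigma^2/2$ and $|\rho|<1$, the equality $G(y,b)=x_*$ thus occurs for some $y$ if and only if $\rho\ge\sqrt3/2$. We do not identify the smallest such $y$, and we do not decide when equality occurs if $\rho\ge\sqrt3/2$ and $\mu<\sigma^2/2$.
\end{remark}

\section{Numerical example}\label{sec:num}

Take the step case with the parameters of \cite[Section 4]{HMP}: $\mu=0.5$, $\sigma=0.2$, $\delta=\lambda=0.7$, $\gamma=K=0.5$ and $C=0.3$. Let $y=1.5$. The closed formulas give
\[
G_\lambda(y)\approx0.288,\qquad e^{\gamma y}G_\lambda(y)\approx0.610,\qquad x_*=1.05,\qquad F_0\approx1.091 .
\]
For every $|\rho|<1$, the boundary is continuous and $G(y,b)\ge1.05$. At price $x=1$, with the index sufficiently close to $b$ from below, it is therefore optimal to wait. In the same state the rule of \cite{HMP} sells the whole position at once.

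These parameters satisfy $\mu\ge\sigma^2/2$. For $\rho=0.8$ we have $G(y,b)>1.05$ for all $y$, and the slope at $b$ is infinite on both sides. For $\rho=0.9$ and all large $y$, we have $G(y,b)=1.05$ exactly, and $\log G(y,\cdot)$ has right derivative $m\approx0.087$ at $b$.

\appendix
\section{Appendix: Proof of Theorem \ref{thm:HJB}}\label{appA}

We write $Z=(X^0,W^1)$ and omit $y$ when it is fixed. In Steps (i) and (ii), $\Lambda$ may be any nonincreasing function with values in $[0,\lambda]$, constants included.

\medskip
\noindent\textit{Step (i). The stopping problem, for $\rho\in[-1,1]$.}
The choice $\theta=0$ and the bound $-f\le(\delta+\Lambda)C$ give $0\le u\le C$. By \eqref{dynkin} with $\theta=\infty$, we have $\E\int_0^\infty e^{-h_t}\Lambda(W^1_t)X^0_t\dd t<x$, and hence
\begin{equation}\label{lower}
u(x,y,w)\ge I(x,y,w;\infty)>C-(1+k(y))x .
\end{equation}
Since $f$ is nondecreasing in $x$ and $y$, the function $u$ is nonincreasing in both.

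The values of $u$ at two points differ by at most the $L^1(\mathrm dt\otimes\mathrm d\mathbb P)$ distance between the two integrands in \eqref{u}. Locally in $(x,y)$ these integrands are dominated by a multiple of $e^{-\delta t}(1+X^0_t)$. Also, $W^1$ spends no time at the countably many jumps of $\Lambda$. By dominated convergence, $u$ is continuous. If $\Lambda$ is as in Section \ref{sec:model}, the same argument gives
\begin{equation}\label{limits}
u(x,y,+\infty)=u^{(0)}(x),\qquad u(x,y,-\infty)=u^{(\lambda)}(x,y).
\end{equation}

The reward process in \eqref{u} is continuous on $[0,\infty]$ and dominated by an integrable variable. By the general theory of optimal stopping (\cite[Appendix D]{KS}, \cite[Section 2]{PS}), the process
\[
N_t=e^{-h_t}u(Z_t)-\int_0^te^{-h_s}f(Z_s)\dd s
\]
is a supermartingale, the entry time $\theta^*$ of $Z$ into $\{u=0\}$ is optimal, and $N_{t\wedge\theta^*}$ is a martingale.

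\begin{lemma}\label{lem:comp}
If $\Lambda_1\le\Lambda_2$, the corresponding values satisfy $u_1\ge u_2$.
\end{lemma}

\begin{proof}
We index all objects by $1$ and $2$. By \eqref{lower},
\begin{equation}\label{gap}
g:=f_2-f_1+(\Lambda_2-\Lambda_1)u_2=(\Lambda_2-\Lambda_1)\big[u_2+(1+k)x-C\big]\ge0 .
\end{equation}
The product rule gives
\[
\mathrm d\big(e^{-h^1_t}u_2(Z_t)\big)-e^{-h^1_t}f_1(Z_t)\dd t=e^{-h^1_t}g(Z_t)\dd t+e^{h^2_t-h^1_t}\dd N^2_t .
\]
So $e^{-h^1_t}u_2(Z_t)-\int_0^te^{-h^1_s}f_1(Z_s)\dd s$ is a local submartingale up to $\theta^*_2$, and it is dominated by an integrable variable. Its first term vanishes at $\theta^*_2$. Hence $u_2\le I_1(\,\cdot\,;\theta^*_2)\le u_1$.
\end{proof}

Comparing $\Lambda$ with its translates and with the constants $0$ and $\lambda$, we see that $u$ is nondecreasing in $w$ and that $u^{(\lambda)}\le u\le u^{(0)}$. Consequently
\[
\Omega:=\{u>0\}=\{x<G(y,w)\},\qquad G_\lambda(y)\le G(y,w)\le F_0,
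\]
and $G$ is nonincreasing in $y$ and nondecreasing in $w$.

\medskip
\noindent\textit{Step (ii). Regularity of $u$.}
From now on $|\rho|<1$. In the variables $(\log x,w)$, the operator $\LL_\Lambda$ is uniformly elliptic, and all its coefficients are constant except the bounded negative one of order zero. The weak and strong maximum principles therefore hold for $W^{2,2}_{\rm loc}$ functions \cite[Theorems 9.1 and 9.6]{GT}, and so does Hopf's lemma, by the usual barrier. In particular:
\begin{equation}\label{MP}
\text{if $\LL_\Lambda D\ge0$ a.e.\ near a point, then $D$ has no positive local maximum there.}
\end{equation}

The properties of $N$, together with $u\ge0$ and $u(Z_{\theta^*})=0$, give
\[
\E\int_0^{t\wedge\theta^*}e^{-h_s}f(Z_s)\dd s\le\E\big[e^{-h_t}u(Z_t)\big]-u\le\E\int_0^te^{-h_s}f(Z_s)\dd s .
\]
Divide by $t$ and let $t\downarrow0$. The outer terms converge a.e.\ and locally boundedly to $f\one_\Omega$ and $f$. The middle term converges to $\LL_\Lambda u$ in distributions, because $\E u(Z_t)$ is a Gaussian convolution in $(\log x,w)$, while $t^{-1}\E[(e^{-h_t}-1)u(Z_t)]\to-(\delta+\Lambda)u$ boundedly a.e. Thus $f\one_\Omega\le\LL_\Lambda u\le f$.

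By interior $L^p$ regularity, $u(\cdot,y,\cdot)\in W^{2,p}_{\rm loc}$ for all $p<\infty$. In particular it is locally $C^{1,1/2}$, uniformly for bounded $y$. By compactness, $u_x$ and $u_w$ are continuous in $(x,y,w)$. The first derivatives of $u$ vanish on $\{u=0\}$ and the second derivatives vanish a.e.\ there. Hence
\begin{equation}\label{obst}
\LL_\Lambda u=f\one_\Omega\le f\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{lem:strict}
Suppose that $\Lambda_1\le\Lambda_2$, with strict inequality on a set of positive measure. Then $\LL_{\Lambda_1}(u_1-u_2)\le0$ a.e.\ in $\{u_2>0\}$, and $u_1>u_2$ throughout that set.
\end{lemma}

\begin{proof}
In $\{u_2>0\}$, \eqref{obst} gives $\LL_{\Lambda_1}(u_1-u_2)=-g$, with $g$ as in \eqref{gap}. This set is connected and contains $\{x<G_\lambda(y)\}$. By \eqref{lower}, $g>0$ on a part of it of positive measure. Apply the strong maximum principle.
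\end{proof}

\noindent\textit{Step (iii). Proof of (b).}
Suppose that $G(w_0-)<G(w_0+)$. Let $z=\log x$, and take a smooth $\phi\ge0$, not identically zero, with compact support in $(\log G(w_0-),\log G(w_0+))$. Then
\[
q(w):=\int u\,\phi'\dd z=-\int u_z\,\phi\dd z\ge0 .
\]
For $z$ in the support of $\phi$, we have $u=u_w=0$ at $w_0$, and $u>0$ for $w>w_0$. So $q(w_0)=q'(w_0)=0$. Multiply \eqref{obst} by $\phi'$ and integrate by parts in $z$. Every term on the left other than $\frac12q''$ becomes an integral of $u$ or $u_w$ against a bounded function. Thus, a.e.,
\[
\tfrac12q''(w)=-\int f_z\,\phi\dd z+o(1)\qquad\text{as }w\downarrow w_0 .
\]
Since $f_z\ge(\delta-\mu)e^z$, this makes $q$ negative just to the right of $w_0$, a contradiction. So $G$ is continuous in $w$.

For $y\le y'$ put $\alpha=(1+k(y'))/(1+k(y))$. Then $f(x,y',w)\le f(\alpha x,y,w)$, which gives $G(y',w)\le G(y,w)\le\alpha G(y',w)$. Hence $G$ is jointly continuous. By \eqref{obst}, $f\ge0$ a.e.\ outside $\Omega$. Since $G$ is continuous and $\Lambda$ is right continuous,
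\begin{equation}\label{fpos}
f(G(y,w),y,w)\ge0\qquad\text{for all }y,w .
\end{equation}

Suppose next that $G$ is constant on $[w_0-2\varepsilon,w_0+2\varepsilon]$. By Lemma \ref{lem:strict}, $u(x,w+\varepsilon)-u(x,w)$ is a positive supersolution in $\Omega$. It vanishes together with its gradient at $(G(w_0),w_0)$, where $\partial\Omega$ is flat. This contradicts Hopf's lemma, so $G$ is strictly increasing in $w$.

If $x<F_0$, then $u(x,w)>0$ for large $w$ by \eqref{limits}. Hence $G(+\infty)=F_0$. Finally, translate \eqref{obst} in $w$ towards $-\infty$ and use \eqref{limits}. This shows that $u^{(\lambda)}$ solves the equation with rate $\lambda$ and right side $f(x,y,-\infty)$ for $x<G(-\infty)$. That right side is strictly increasing in $x$, whereas $u^{(\lambda)}=0$ for $x\ge G_\lambda(y)$. So $G(-\infty)=G_\lambda(y)$.

\medskip
\noindent\textit{Step (iv). Proof of (c).}
It\^o's formula holds for $W^{2,p}_{\rm loc}$ functions, $p\ge2$, of a nondegenerate planar diffusion \cite[Section 2.10]{Kr}. With \eqref{obst} and the boundedness of $u$, it gives $\hat u=u$ when $\hat G=G$. By \eqref{fpos}, $G$ then satisfies \eqref{IE}.

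Let $\hat G$ be any solution, and put $\hat\Omega=\{x<\hat G(w)\}$. The function $\hat u$ is bounded. By the strong Markov property, for every stopping time $\theta$,
\begin{equation}\label{SM}
\hat u=\E\Big[e^{-h_\theta}\hat u(Z_\theta)-\int_0^\theta e^{-h_t}(f\one_{\hat\Omega})(Z_t)\dd t\Big].
\end{equation}
Take for $\theta$ the hitting time of the graph of $\hat G$. This gives $\hat u=0$ outside $\hat\Omega$, and $\hat u=I(\,\cdot\,;\theta)$ in $\hat\Omega$. Hence $\hat u\le u$ everywhere.

If $\hat G(w)>G(w)$, start at $(\hat G(w),w)$ and let $\theta$ be the hitting time of the graph of $G$. Then $\hat u(Z_\theta)\le0$, and $f(Z_t)>0$ for $t<\theta$ by \eqref{fpos}. With positive probability, $Z$ visits the open set $\{G<x<\hat G\}$ before $\theta$. So the right side of \eqref{SM} is negative while the left side is zero. Therefore $\hat G\le G$.

Now start at $(\hat G(w),w)$ and take $\theta=\theta^*$. Since $\hat G\le G$, we have $\hat u(Z_{\theta^*})=0$. At the starting point,
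\[
u=u-\hat u=-\E\int_0^{\theta^*}e^{-h_t}(f\one_{\hat\Omega^c})(Z_t)\dd t\le0,
\]
because $f\ge0$ outside $\hat\Omega$. Hence $\hat G(w)\ge G(w)$.

\medskip
\noindent\textit{Step (v). The function $v$ solves \eqref{HJB}.}
Put $\Pi=\frac x\gamma(1-e^{-\gamma y})-Cy$ and $p=\log x-\gamma y$. Then
\[
v=\Pi+\int_0^yu(e^{p+\gamma\eta},\eta,w)\dd\eta .
\]
By Step (ii), $v$ is $C^1$ and $v(\cdot,y,\cdot)\in W^{2,2}_{\rm loc}$. The derivative in $y$ at fixed $p$ is $\gamma x\partial_x+\partial_y$, so
\[
-\gamma xv_x-v_y+x-C=-u(x,y,w)\le0,
\]
with equality if $x\ge G(y,w)$. Direct integration gives $\LL_\Lambda\Pi-\Lambda Kxy=-\int_0^yf(xe^{-\gamma a},y-a,w)\dd a$. With \eqref{obst} and \eqref{fpos} we obtain, a.e.,
\begin{equation}\label{Lv}
\LL_\Lambda v-\Lambda Kxy=-\int_0^{\Y(x,y,w)}f(xe^{-\gamma a},y-a,w)\dd a\le0,
\end{equation}
with equality if $x<G(y,w)$. From \eqref{lower} and $u\le C$ we get $-Kxy\le v\le x/\gamma$. This gives linear growth and the boundary value at $x=0$.

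The map $a\mapsto\gamma a+\log G(y-a,w)$ increases with slope at least $\gamma$, and $G$ is continuous. So $\Y$ is continuous, and it is $1/\gamma$-Lipschitz in $\log x$. Differentiating \eqref{Lv} in $\log x$ shows that $\LL_\Lambda(xv_x)$ is locally bounded. As in Step (ii), $v_{xx}$ and $v_{xw}$ are then jointly continuous. Solving \eqref{Lv} for $v_{ww}$ gives $v_{ww}=g_1+\Lambda(w)g_2$ with $g_1$ and $g_2$ continuous.

\medskip
\noindent\textit{Step (vi). Uniqueness.}
Let $v_1,v_2$ be strong solutions of linear growth. Since $\delta>\max(\mu,0)$, for small $\varepsilon_0>0$ the function
\[
\chi=e^{(1+\varepsilon_0)p}+e^{-\varepsilon_0p}+\cosh(\varepsilon_0w)
\]
satisfies $\LL_\Lambda\chi\le0$. Suppose that $v_1>v_2$ at some point with $y\le\bar y$. For small $\varepsilon>0$, the function $D=v_1-v_2-\varepsilon(1+y)\chi$ attains a positive maximum on $\{0\le y\le\bar y\}$, at a point with $y=y_0>0$. The derivative of $D$ in $y$ at fixed $p$ is nonnegative there. Therefore
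\[
(\gamma x\partial_x+\partial_y)v_1>(\gamma x\partial_x+\partial_y)v_2\ge x-C
\]
near that point. On the slice $y=y_0$ it follows that $\LL_\Lambda v_1=\Lambda Kxy_0\ge\LL_\Lambda v_2$ a.e.\ nearby. Thus $\LL_\Lambda D\ge0$ there, contrary to \eqref{MP}. So $v_1\le v_2$, and by symmetry $v_1=v_2$. \qed

\section{Appendix: Proof of Theorem \ref{thm:cross}}\label{appB}

Fix $y$. Inequality \eqref{fpos} gives $f_+\ge0$, and \eqref{lower} at $(G(y,b),b)$ gives $f_->f_+$. Time does not appear in this appendix, and we use the coordinates
\[
z=\log\frac x{G(y,b)},\qquad t=w-b,\qquad s=\frac{z-\rho\sigma t}{\bar\sigma},\qquad\zeta=s+it,
\]
where $\bar\sigma=\sigma\sqrt{1-\rho^2}$. Put $\kappa=\rho/\sqrt{1-\rho^2}$, $\beta=(\mu-\sigma^2/2)/\bar\sigma$ and $r=\delta+\lambda\one_{\{t<0\}}$. Then $z=\bar\sigma(s+\kappa t)$ and
\[
\LL_\Lambda=\tfrac12\Delta+\beta\partial_s-r,
\]
where $\Delta$ is the Laplacian in $(s,t)$. By Step (ii) of Appendix \ref{appA}, $u=O(|\zeta|^{3/2})$ and $\nabla u=O(|\zeta|^{1/2})$ near the origin. The letter $M$ denotes constants that may change from line to line.

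For a function $g$ on the real line, write $g=O_2(\nu)$ if $\int_{-R}^R|g|^2\le MR^{2\nu+1}$ for all small $R$. Let $\mathbb H$ be the open upper half-plane.

\begin{lemma}\label{lem:conj}
Let $\Theta$ be holomorphic in $\mathbb H$ and continuous on $\mathbb H\cup\R$, with $\Theta(0)=0$. Suppose that $\im\Theta=O_2(\nu)$ on $\R$, where $\nu\in(0,2)\setminus\{1\}$. Then there is $a\in\R$ such that $\Theta(\omega)-a\omega=O_2(\nu)$ on $\R$, and $\Theta(i\eta)-ia\eta=O(\eta^\nu)$ as $\eta\downarrow0$. If $\nu<1$, one may take $a=0$.
\end{lemma}

\begin{proof}
Let $g=\one_{(-1,1)}\im\Theta$, let $n=\lceil\nu\rceil$, and put
\[
S(\omega)=\frac1\pi\int\frac{\omega^ng(p)}{p^n(p-\omega)}\dd p .
\]
The integral converges because $\int_{-R}^R|g|\le MR^{\nu+1}$ and $\nu>n-1$. The function $S$ is the Cauchy integral of $g$ minus a real polynomial, so $\im S$ is the Poisson integral of $g$. By reflection, $\Theta-S$ is holomorphic near $0$, with real Taylor coefficients.

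Let $R\le|\omega|\le2R$. Summing over dyadic intervals and using $n-1<\nu<n$, we find that the ranges $|p|<R/2$ and $|p|>4R$ contribute $O(R^\nu)$ to $S$. The remaining range contributes $O(R^\nu)$ on the imaginary axis. On the real axis its contribution has $L^2$ norm $O(R^{\nu+1/2})$, since the Hilbert transform is bounded on $L^2$. Thus $S=O_2(\nu)$ and $S(i\eta)=O(\eta^\nu)$. In particular $(\Theta-S)(0)=0$, and we take $a=(\Theta-S)'(0)$.
\end{proof}

\noindent\textit{Step (i). Proof of (a).} Here $f_+>0$.

\smallskip
\textit{A conformal parametrization.} Along $\partial\Omega$ the coordinates $t$ and $z$ increase together. So all chords of $\partial\Omega$ point into a fixed cone of opening less than $\pi$, and $\partial\Omega$ is a Lipschitz graph over the bisector of that cone. Intersecting $\Omega$ with a suitable small rectangle centred at $0$ gives a Lipschitz Jordan domain $\mathcal D$. Let $\varphi:\mathbb H\to\mathcal D$ be conformal with $\varphi(0)=0$. Such a map extends homeomorphically to the boundary and is locally H\"older continuous up to it \cite[Chapters 2 and 5]{Po}. It preserves orientation, so $t\circ\varphi=\im\varphi$ and $z\circ\varphi$ are increasing on the real axis near $0$.

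\smallskip
\textit{An almost holomorphic function.} Let $\Psi(t)=2f_\pm t$ for $\pm t\ge0$. With derivatives taken in $(s,t)$, put
\[
\Phi=\Psi(t)-u_t-iu_s .
\]
On $\partial\Omega$ we have $\Phi=\Psi(t)$. In $\mathcal D$, \eqref{obst} gives $\bar\partial\Phi=\frac i2(\Psi'(t)-\Delta u)=O(|\zeta|^{1/2})$. Define, with $A$ the area measure,
\[
E(\zeta)=\frac1\pi\int_{\mathcal D}\frac{\zeta^2\,\bar\partial\Phi(\zeta')}{\zeta'^2(\zeta-\zeta')}\dd A(\zeta').
\]
This is the Cauchy transform of $\one_{\mathcal D}\bar\partial\Phi$ plus an affine function of $\zeta$. Hence $E$ is continuous and $\bar\partial E=\bar\partial\Phi$ in $\mathcal D$. By scaling,
\[
|E(\zeta)|\le M|\zeta|^2\int_{\mathbb C}|\zeta'|^{-3/2}|\zeta-\zeta'|^{-1}\dd A(\zeta')\le M|\zeta|^{3/2}.
\]
So $H=(\Phi-E)\circ\varphi$ is holomorphic in $\mathbb H$ and continuous up to $\R$, and
\begin{equation}\label{bdry}
H=\Psi(\im\varphi)+O(|\varphi|^{3/2})\qquad\text{on }\R\text{ near }0 .
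\end{equation}

\smallskip
\textit{Improving the exponent.} Suppose that $\varphi(\omega)=O(|\omega|^\nu)$ on $\R$, with $3\nu/2<1$. By \eqref{bdry}, $\im H=O_2(3\nu/2)$, and Lemma \ref{lem:conj} gives $H=O_2(3\nu/2)$. Since $f_\pm>0$, \eqref{bdry} now gives $\im\varphi=O_2(3\nu/2)$, and the lemma gives $\varphi=O_2(3\nu/2)$. The functions $t\circ\varphi$ and $z\circ\varphi$ are monotone and vanish at $0$, so the last bound holds pointwise: $\varphi=O(|\omega|^{3\nu/2})$. By H\"older continuity we may start from $\nu=\frac34(\frac23)^j$ with $j$ large. After $j$ rounds we reach $\varphi=O(|\omega|^{3/4})$ on $\R$.

Now $\im H=O_2(9/8)$. By Lemma \ref{lem:conj}, there is $a\in\R$ with
\[
H=a\omega+O_2(9/8)\ \text{ on }\R,\qquad H(i\eta)=ia\eta+O(\eta^{9/8}).
\]
The function
\[
\varphi_0(\omega)=\frac{i\omega}{2f_+}-\frac1{2\pi}\Big(\frac1{f_+}-\frac1{f_-}\Big)\omega\log\omega,\qquad0\le\arg\omega\le\pi,
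\]
satisfies $\im\varphi_0(\omega)=\omega/(2f_\pm)$ for $\pm\omega>0$. Since $\im\varphi(\omega)$ has the sign of $\omega$, \eqref{bdry} gives $\im(\varphi-a\varphi_0)=O_2(9/8)$. A last application of the lemma yields $a'\in\R$ such that
\begin{equation}\label{phi}
\varphi=a\varphi_0+a'\omega+O_2(9/8)\ \text{ on }\R,\qquad\varphi(i\eta)=O\big(\eta\log(1/\eta)\big).
\end{equation}

\smallskip
\textit{The coefficient $a$ is positive.} The function $q=-e^{\beta s}u_s$ is continuous and nonnegative, and $q(0)=0$. Differentiating \eqref{obst} in $s$ gives, in distributions on $\Omega$,
\[
\Delta q=(\beta^2+2r)q-2e^{\beta s}f_s,\qquad f_s\ge\bar\sigma(\delta-\mu)x .
\]
We take the rectangle defining $\mathcal D$ so small that the right side of the equation is negative in $\mathcal D$. Then $q\circ\varphi$ is positive and superharmonic in $\mathbb H$. By Hopf's lemma, $\liminf_{\eta\downarrow0}q(\varphi(i\eta))/\eta>0$. On the other hand,
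\[
-u_s(\varphi(i\eta))=\im H(i\eta)+O(|\varphi(i\eta)|^{3/2})=a\eta+O(\eta^{9/8}).
\]
Hence $a>0$.

\smallskip
\textit{Pointwise asymptotics.} Let $g$ be $t\circ\varphi$ or $z\circ\varphi$, and let $g_0$ be the same coordinate of $a\varphi_0+a'\omega$. Then $g$ is monotone and $|g_0'(\omega)|\le M\log(1/|\omega|)$. The value $g(\omega)$ lies between the averages of $g$ over the two intervals of length $l=|\omega|^{13/12}$ adjacent to $\omega$. By \eqref{phi} and the Cauchy--Schwarz inequality,
\[
|g(\omega)-g_0(\omega)|\le Ml\log\frac1{|\omega|}+M\Big(\frac{|\omega|}l\Big)^{1/2}|\omega|^{9/8}=O(|\omega|^{14/13}).
\]
So along $\partial\Omega$, as $\omega\to0\pm$,
\[
t=\frac{a\omega}{2f_\pm}+O(|\omega|^{14/13}),\qquad z=\frac{\bar\sigma a}{2\pi}\Big(\frac1{f_+}-\frac1{f_-}\Big)\omega\log\frac1{|\omega|}+O(|\omega|).
\]
Eliminating $\omega$ gives \eqref{loglaw}.

\medskip
\noindent\textit{Step (ii). Proof of (b).}
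The hypothesis means that $\kappa<\sqrt3$. Suppose that $G(y,b)=x_*$. Then $f=\delta C(e^z-1)$ for $t>0$. By \eqref{obst}, the nonnegative function $\tilde u=e^{\beta s}u$ satisfies
\begin{equation}\label{super}
\Delta\tilde u\le(\beta^2+2\delta)\tilde u+2e^{\beta s}f\le2\delta C\bar\sigma(s+\kappa t)+M|\zeta|^{3/2}
\end{equation}
for small $\zeta$ with $t>0$. Put
\[
A_1(R)=\int_0^\pi\tilde u(Re^{i\vartheta})\sin\vartheta\dd\vartheta,\qquad A_3(R)=\int_{2\pi/3}^\pi\tilde u(Re^{i\vartheta})\sin3\vartheta\dd\vartheta .
\]
Both weights are nonnegative and vanish at the ends of their intervals. Integrate by parts twice in $\vartheta$ and use $\tilde u\ge0$ at the endpoints. For $j=1,3$ and a.e.\ $R$ this gives
\[
A_j''+\frac{A_j'}R-\frac{j^2A_j}{R^2}\le\int\Delta\tilde u(Re^{i\vartheta})\sin j\vartheta\dd\vartheta ,
\]
where the integral is over the corresponding interval.

For $j=1$, \eqref{super} yields $(R^3(A_1/R)')'\le MR^3$. Since $\tilde u$ and $\nabla\tilde u$ vanish at $0$, two integrations give $A_1\le MR^3$. As $\sin3\vartheta\le3\sin\vartheta$, we conclude that $0\le A_3\le MR^3$.

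For $j=3$ we use
\[
\int_{2\pi/3}^\pi(\cos\vartheta+\kappa\sin\vartheta)\sin3\vartheta\dd\vartheta=\frac{3\sqrt3}{16}\,(\kappa-\sqrt3)<0 .
\]
Let $g(p)=e^{-3p}A_3(e^p)$. By \eqref{super} there is $c_1>0$ such that $g''+6g'\le-c_1$ for all sufficiently negative $p$. Hence $g'+6g\to+\infty$ as $p\to-\infty$. This is impossible, because $g$ stays bounded as $p\to-\infty$.

\medskip
\noindent\textit{Step (iii). The equality $G(y,b)=x_*$ in (c).}
In this step and the next we put $z=\log(x/x_*)$, write $z_-=\max(-z,0)$, and take derivatives in $(z,t)$. Then
\[
\LL_\Lambda=\mathcal P+(\mu-\sigma^2/2)\partial_z-r,\qquad\mathcal P=\tfrac12\sigma^2\partial_{zz}+\rho\sigma\partial_{zt}+\tfrac12\partial_{tt}.
\]
For $0<l<\rho\sigma$ define
\[
Q_l=c_l\,t_+(lt-z)_+^2,\qquad c_l=\frac{\delta C}{2(\rho\sigma-l)} .
\]
A direct computation gives
\begin{equation}\label{cubic}
\mathcal PQ_l=\delta Cz+c_l\,(3l^2-4\rho\sigma l+\sigma^2)\,t\qquad\text{in }\Sigma_l=\{t>0,\ z<lt\}.
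\end{equation}
The quadratic in $l$ has real roots because $\rho\ge\sqrt3/2$. Its smaller root is $m\in(0,2\rho\sigma/3]$. Write $c=c_m$.

Choose $\varepsilon>0$ so small that $L=(C/\varepsilon)^{1/4}$ satisfies $12\sigma^2\varepsilon(2+L)\le\delta C$. Set
\[
\bar u=\begin{cases}Q_m+2\varepsilon z_-^4,&t\ge0,\\[2pt]
\varepsilon z_-^4+\varepsilon\big(z_-^2+\frac{ct}{2\varepsilon}\big)_+^2,&t\le0 .\end{cases}
\]
At $t=0$ both expressions have value $2\varepsilon z_-^4$ and $t$-derivative $cz_-^2$, so $\bar u\in C^{1,1}_{\rm loc}$. Moreover $\bar u$ is nonnegative and nonincreasing in $z$. Since $\mu\ge\sigma^2/2$, it follows that $\LL_\Lambda\bar u\le\mathcal P\bar u$.

We claim that $\mathcal P\bar u\le f$ a.e.\ in $\{z>-L\}$ when $y$ is large. For $t>0$, use $e^z-1\ge z+z_-^2/(2+z_-)$ to get
\[
\mathcal P\bar u=\delta Cz\one_{\{z<mt\}}+12\sigma^2\varepsilon z_-^2\le\delta C\Big(z+\frac{z_-^2}{2+L}\Big)\le\delta C(e^z-1)=f .
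\]
For $t<0$ and $z>-L$, the second derivatives of $\bar u$ are bounded by a constant independent of $y$, whereas
\[
f\ge\lambda k(y)x_*e^{-L}-(\delta+\lambda)C .
\]
Since $k(y)\to\infty$, the claim holds for all $y\ge y_*$, for some finite $y_*$.

Let $y\ge y_*$ and $\varepsilon'>0$. Consider $D=u-\bar u-\varepsilon'\cosh(\sqrt\delta\,t)$ on $\{z\ge-L\}$. On the line $z=-L$ we have $\bar u\ge C\ge u$. The set $\{D>0\}$ is therefore contained in $\Omega\cap\{z>-L\}$, where $\LL_\Lambda D\ge0$. It is bounded, because $u\le C$ and $G\le F_0$. By \eqref{MP} it is empty. Letting $\varepsilon'\downarrow0$,
\begin{equation}\label{upper}
u\le\bar u\le Q_m+2\varepsilon z_-^4\qquad\text{for }z\ge-L .
\end{equation}
In particular $u=0$ at $z=t=0$. Hence $G(y,b)\le x_*$, and equality holds.

\medskip
\noindent\textit{Step (iv). Proof of \eqref{pinlaw}.}
Let $0<l<m$. By \eqref{cubic} and \eqref{obst}, $\LL_\Lambda(u-Q_l)\le M|\zeta|^2$ in $\Sigma_l$ near the origin. In the $\zeta$-plane, $\Sigma_l$ is a sector whose opening $\alpha$ is acute and satisfies
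\[
\tan\alpha=\frac{\bar\sigma}{\rho\sigma-l}<\frac3\kappa\le\sqrt3 .
\]
So we can choose $3<p<p'<\min(4,\pi/\alpha)$. With the angle $\vartheta$ measured from the bisector of $\Sigma_l$, put $\Xi=e^{-\beta s}|\zeta|^p\cos(p'\vartheta)$. Near the origin in $\Sigma_l$ we have $\Xi\ge c_1|\zeta|^p$ and $\LL_\Lambda\Xi\le-c_1|\zeta|^{p-2}$, for some $c_1>0$.

Take $R_1$ small and then $M_1\ge1$ large. The function $u-Q_l+M_1\Xi$ is a supersolution in $\Sigma_l\cap\{|\zeta|<R_1\}$. It is nonnegative on the boundary, since $Q_l$ vanishes on the two sides of the sector. Hence it is nonnegative inside, and $u\ge Q_l-o(|\zeta|^3)$ near the origin. As $l<m$ is arbitrary, this and \eqref{upper} show that
\[
u_R(z,t):=R^{-3}u(Rz,Rt)\longrightarrow Q_m\qquad\text{locally uniformly as }R\downarrow0 .
\]
So $u(lt,t)>0$ for every $l<m$ and all small $t>0$, while $u(mt,t)=0$ by \eqref{upper}. This proves the first line of \eqref{pinlaw}.

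For the second line, rescale \eqref{obst}. The lower-order terms vanish in the limit, so in distributions
\[
R^{-1}(f\one_\Omega)(Rz,Rt)\longrightarrow\mathcal PQ_m=\delta Cz\one_{\Sigma_m}+\tfrac c2z_-^2\,\mathcal H ,
\]
where $\mathcal H$ is the measure $\mathrm dz$ on the line $t=0$. By the first line of \eqref{pinlaw}, the part of the left side in $\{t>0\}$ converges to the first term on the right. So the part in $\{t<0\}$ converges to the second term. On compact sets that part equals $R^{-1}(f_-+o(1))\one_\Omega(Rz,Rt)\ge0$, and the convergence is therefore vague convergence of measures.

For $z<0$, let $d(z)$ be the length of the interval $\{t<0:(z,t)\in\Omega\}$. Evaluating the measures on $[z_1,z_2]\times[-1,1]$, with $z_1<z_2<0$, gives
\[
\frac{f_-}{R^2}\int_{z_1}^{z_2}\min\{d(Rz),R\}\dd z\longrightarrow\frac c2\int_{z_1}^{z_2}z^2\dd z .
\]
The function $d$ is monotone. Taking short intervals on either side of $z=-1$, we conclude that $d(z)\sim cz^2/(2f_-)$ as $z\uparrow0$. Since $G(y,\cdot)$ is continuous and strictly increasing, $d\big(\log(G(y,w)/x_*)\big)=b-w$ for $w<b$. Inserting $c=\delta C/(2(\rho\sigma-m))$ gives the second line of \eqref{pinlaw}. \qed

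\end{document}
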